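# Theoretical Investigation of Chain Composite Networks: One Neuron per Layer Matches Every Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how the topology of a composite neural network limits its performance. In a chain, each layer is a single neuron that reads the previous layer and one frozen component. We prove that with the GELU or SiLU activation, chains match every other topology. Under any data distribution, a network of size $S$ on any directed acyclic graph is approximated within $\epsilon$ in root mean square by a chain whose depth and weight bit-length are polynomial in $S$ and $\log(1/\epsilon)$. For every nonlinear $C^2$ activation, including the logistic function, chains approach the loss of the best possible combination of the components. The excess loss is bounded by a power law when that combination is finitely smooth, and by a stretched exponential when it is analytic. In contrast, a ReLU chain on $K$ components can need $\exp(\Omega(\sqrt K))$ layers to match a one-hidden-layer ReLU network with $2K$ neurons.

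## 1 Introduction

Applications with many data sources are often handled by freezing several pre-trained models and training a network that joins their outputs. Yang and Chen [1], [2] call the result a composite neural network and study when it has lower loss than each of its components. They deepen such a network by joining its output and one component in a single new neuron. Repeating this step, with components allowed to recur, produces a *chain*.

Their conclusion leaves two matters open. One is how the components should be connected. The other is whether the gain from further growth fades as a power law or exponentially. A guarantee that each step helps settles neither, since the gains could stop far short of what another topology achieves. The chain looks particularly weak, because all its intermediate results must share one real number, which every neuron distorts.

In this work we prove that, for GELU and SiLU, the chain loses only a polynomial factor against any topology (Theorem 2). The closest result we know is that of Vardi, Yehudai and Shamir [3], who simulate ReLU networks on $K$ inputs with $\max\{K+2,10\}$ neurons per layer. We use one neuron per layer, with two incoming edges and read-only access to the inputs. The main step shows that compositions of one fixed activation with affine maps approximate the square root to $m$ bits with $\mathrm{poly}(m)$ neurons.

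We also bound the decay of the loss with depth for every smooth nonlinear activation (Theorem 1 and its corollaries), and show that Theorem 2 fails for ReLU (Theorem 3). As in [1], the positive results assert that suitable weights exist. We make no claim that gradient descent finds them.

## 2 Preliminaries

Let $f_1,\dots,f_K$ be frozen components with bounded outputs $z_j=f_j(\mathbf x_j)$, rescaled so that $z\in[0,1]^K$. Raw features that feed a non-instantiated component are also listed among the $z_j$. The pair $(z,y)$ of outputs and label has an arbitrary distribution with $\mathbb Ey^2<\infty$. It may be the empirical distribution or the population distribution.

Write $\|\cdot\|$ for the $L^2$ norm and $\mathcal E(g)=\|g-y\|^2$ for the loss. The best combination of the components is $F^*=\mathbb E[y\mid z]$, and
$$\mathcal E(g)=\mathcal E(F^*)+\|g-F^*\|^2. \tag{1}$$

A **composite network** is a rooted directed acyclic graph whose sources are the $z_j$. Every other node applies an activation to an affine function of its predecessors. The network has **size** at most $S$ if it has at most $S$ edges and all weights and biases have magnitude at most $2^S$. The networks to be simulated draw their activations from a fixed finite list of Lipschitz, polynomial-time computable functions, such as the identity, ReLU, the logistic function and GELU.

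For an activation $\sigma$, a **layer** is a map
$$h\mapsto \alpha\,\sigma(ah+bz_j+c)+\beta$$
of a real number $h$, which we call the register. A **block** is a composition of layers. Affine maps of the register are absorbed into adjacent layers and are not counted. A **chain** is a block applied to $h=0$. A block or chain has size at most $s$ if it has at most $s$ layers and its weights have magnitude at most $2^s$. For Lipschitz $\sigma$, rounding these weights to $\mathrm{poly}(s,m)$ bits changes the chain's output by at most $2^{-m}$.

Implied constants may depend on the activations.

## 3 Theoretical Analysis

We use two assumptions on the activation of the chain.

- **A1.** $\sigma$ is $C^2$ and not affine.
- **A2.** $\sigma$ is real analytic, there is $x_1$ with $\sigma'(x_1)=0\ne\sigma''(x_1)$, and there is $x_2$ with $2\sigma'(x_2)\sigma'''(x_2)>3\sigma''(x_2)^2$.

A1 is the nonlinear case of the smoothness assumption in [1]. The last inequality in A2 says that the Schwarzian derivative of $\sigma$ is positive somewhere.

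GELU is $\sigma(x)=x\Phi(x)$, where $\Phi$ is the normal distribution function, with density $\phi$. Its derivative vanishes in $(-1,0)$, where $\sigma''=(2-x^2)\phi>0$. As $x\to\infty$, we have $\sigma'\to1$, and $\sigma'''=(x^3-4x)\phi$ dominates $\sigma''^2$. So A2 holds.

SiLU is $\sigma(x)=xs(x)$, where $s$ is the logistic function. Its derivative vanishes in $(-2,-1)$, and at that zero $\sigma''=s(1-s)(1-xs)>0$. As $x\to\infty$, we have $\sigma'\to1$, $\sigma''\sim-xe^{-x}$ and $\sigma'''\sim xe^{-x}$. So A2 holds again.

We study two questions.

- **Q1:** (Adding depth) What loss does a long chain reach, and how fast?
- **Q2:** (Changing topology) Can another graph do the same with far fewer neurons?

### 3.1 Chain with a Smooth Activation

The **cost** $\kappa(u)$ of a continuous function $u(z)$ is the least $T$ such that $h\mapsto h+u(z)$ is a limit of blocks with at most $T$ layers, uniformly for bounded $h$ and $z\in[0,1]^K$. Thus $\kappa(u)$ layers add $u$ to the output of any frozen network, to every accuracy. This subsection places no bound on the weights.

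**Theorem 1.** *Assume A1.*

*(a) If $n$ is a power of two and $P$ is a polynomial of degree less than $n$ in each variable, then $\kappa(P)\le10n^K$.*

*(b) If $P$ has a formula of depth $D$ with binary $+$ and $\times$ gates and real constants, then $\kappa(P)<2\cdot4^D$.*

Since $\sigma'^2$ is not constant, some $x_0$ has $\sigma'(x_0)\sigma''(x_0)\neq0$. With $\tau=2\epsilon\sigma'(x_0)/\sigma''(x_0)$, one layer computes
$$Q_\epsilon(h)=\frac{\sigma(x_0+\tau h)-\sigma(x_0)}{\tau\sigma'(x_0)}=h+\epsilon h^2+o(\epsilon), \tag{2}$$
uniformly for bounded $h$. The first term is the linearization used in [1, Lemma 7], and it gives $\kappa(z_j)\le1$. We will compute with the second term.

Rescaling the register gives $\kappa(\alpha u+\beta)\le\kappa(u)$, and concatenating blocks gives $\kappa(u+v)\le\kappa(u)+\kappa(v)$. Each set $\{u:\kappa(u)\le T\}$ is closed under uniform limits.

**Lemma 1.** *If $\kappa(u+\delta w)\le T$ for all real $\delta$, then*
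$$\kappa(u^2+w)\le2T+1,\qquad \kappa(uv+w)\le2T+2\kappa(v)+3.$$

*Proof (of Lemma 1).* We adapt the squaring construction of [4].

**Procedure:** For the first bound, multiply the register by $\epsilon$, add $u$, apply $Q_\epsilon$, add $-(u-\epsilon w)$, and divide by $\epsilon$.

For the second, multiply by $\epsilon$, add $u$, apply $Q_{-\epsilon/2}$, add $v$, apply $Q_{\epsilon/2}$, add $-(u-\epsilon w)$, apply $Q_{-\epsilon/2}$, add $-v$, and divide by $\epsilon$.

**Verification:** For fixed $\epsilon$, each procedure is a limit of blocks of the stated length. By (2), their outputs are $h+u^2+w+o(1)$ and
$$h+w+\tfrac12\big((u+v)^2-u^2-v^2\big)+o(1).$$
Let $\epsilon\to0$. ∎

The term $w$ is added during the removal of $u$, so it needs no block of its own. This is what makes the cost linear in the number of coefficients.

**Lemma 2.** *If $m$ is a power of two, every polynomial in $z_j$ of degree at most $m$ has cost at most $2m-1$.*

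*Proof (of Lemma 2).* The case $m=1$ is clear. A polynomial of degree exactly $2m$ is a multiple of $u^2+w$, where $\deg u=m$ and $\deg w<m$. By induction and Lemma 1, its cost is at most $2(2m-1)+1=4m-1$. Polynomials of lower degree are limits of these. ∎

*Proof (of Theorem 1).* (a) Lemma 2 covers $K=1$, so let $K\ge2$. A polynomial of degree less than $2m$ in $z_j$ is $uz_j^m+w$, where $u$ and $w$ have degree less than $m$ in $z_j$. If every polynomial in this smaller space costs at most $T$, Lemmas 1 and 2 give the bound $2T+4m+1$.

Halve the degree bound in each variable in turn, until only constants remain. Constants cost nothing. The round that lowers all bounds from $2m$ to $m$ has fewer than $(n/m)^K$ recursive steps. Hence
$$\kappa(P)\le\sum_{m=1,2,4,\dots}(n/m)^K(4m+1)\le\left(8+\tfrac43\right)n^K .$$

(b) By Lemma 1 with $w=0$, the largest cost $t_D$ at depth $D$ satisfies $t_0\le1$ and $t_D\le4t_{D-1}+3$. So $t_D\le2\cdot4^D-1$. ∎

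The next corollary answers Q1. Let $\Delta_T$ be the infimum of $\mathcal E(g)-\mathcal E(F^*)$ over chains with at most $T$ layers.

**Corollary 1.** *Assume A1 and fix $K$. Then $\Delta_T\to0$ for every distribution. If $F^*\in C^s([0,1]^K)$, then $\Delta_T=O(T^{-2s/K})$. If $F^*$ is analytic on $[0,1]^K$, then $\Delta_T=O(\exp(-cT^{1/K}))$ for some $c>0$.*

*Proof.* Polynomials are dense in $L^2$ of any distribution on the cube. By the theorems of Jackson and Bernstein, degree less than $n$ in each variable gives uniform error $O(n^{-s})$ and $O(e^{-cn})$ in the two cases. Apply Theorem 1(a) and (1). ∎

For the logistic function and uniform $z$, the worst case over the unit ball of $C^s$ is no better than a power law. Logistic networks with $W$ weights and $T$ neurons have pseudo-dimension $O(W^2T^2)$ [5]. Any class of pseudo-dimension $d$ is at distance $\Omega(d^{-s/K})$ from some function in that ball [6]. So the worst-case $\Delta_T$ is $\Omega(T^{-8s/K})$.

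Theorem 1(b) gives a partial answer to Q2.

**Corollary 2.** *Assume A1, and let $S\ge2$ and $0<\epsilon<1$. Chains approximate the following uniformly within $\epsilon$.*

*(a) A composite network of depth $D$, with $S$ edges and weights of magnitude at most $S$, using $(S/\epsilon)^{O(D^2)}$ layers.*

*(b) A binary tree with $S$ leaves and arbitrary gates $[0,1]^2\to[0,1]$, using $(SL/\epsilon)^{O(\log S)}$ layers. Here $L\ge1$ bounds the product of the Lipschitz constants along every path to the root.*

*Proof.* (a) All values and all error amplification factors are $S^{O(D)}$. By Jackson's theorem, each activation can be replaced by a polynomial of degree $n=S^{O(D)}/\epsilon$, with total error $\epsilon/2$. The result has a formula of depth $O(D\log(Sn))$.

(b) Let $n=\lceil(2SL/\epsilon)^2\rceil$. Replace each leaf $z_j$ by an independent copy of $\mathrm{Bin}(n,z_j)/n$, and round each gate to a multiple of $1/n$. The expected output is a polynomial in $z$ within $SL/\sqrt n\le\epsilon/2$ of the tree.

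We balance it as in [7]. Choose a node above between one third and two thirds of the random leaves, and condition on its value. The probability of each output value becomes a sum of $n+1$ products of two such probabilities for smaller trees. With one random leaf, the probability is a univariate polynomial of degree at most $n$. This gives a formula of depth $O(\log S\log n)$. ∎

### 3.2 Chain versus Complicated Composite Network

Under A2, the restrictions on depth, topology and sensitivity disappear, and the weights of the chain are controlled.

**Theorem 2.** *Assume A2. Let $G$ be a composite network of size $S$. For every data distribution and every $0<\epsilon<1/2$, there is a chain $g$ of size $\mathrm{poly}(S,\log(1/\epsilon))$ such that*
$$\|g-G\|\le\epsilon,\qquad\text{and hence}\qquad\sqrt{\mathcal E(g)}\le\sqrt{\mathcal E(G)}+\epsilon .$$
*The polynomial does not depend on the graph or the distribution.*

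We will store many bits in the register. To read and erase one bit, we must fold the real line without disturbing the others. A critical point of $\sigma$ gives the fold $h^2$, but squaring distorts the lower bits. We therefore need to undo this distortion to exponential accuracy, with no second register available. Lemmas 4 and 5 do so, and Lemmas 6 and 7 turn the result into a conditional instruction.

Call a function **efficient** if, for every $m$, a block of size $\mathrm{poly}(m)$ approximates it within $2^{-m}$ on $[-2^m,2^m]$. For functions on $(0,\infty)$, use the interval $[2^{-m},2^m]$.

**Lemma 3.** *Let $h_i=\varphi_i(h_{i-1})$ for $1\le i\le n$. Suppose that, within distance $r$ of $h_{i-1}$, the map $\varphi_i$ is $L$-Lipschitz with $L\ge1$, and a block $B_i$ is within $\eta$ of $\varphi_i$. If $nL^n\eta\le r$, then $|B_n\circ\dots\circ B_1(h_0)-h_n|\le nL^n\eta$.*

*Proof (of Lemma 3).* The errors satisfy $e_i\le Le_{i-1}+\eta$ as long as $e_{i-1}\le r$. ∎

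Consequently, a composition of $\mathrm{poly}(m)$ efficient or affine maps is approximated within $2^{-m}$ at size $\mathrm{poly}(m)$, provided that the values, the coefficients, $L$ and $1/r$ are all $2^{\mathrm{poly}(m)}$. We use this below without further comment. Every argument of a root or logarithm will be at least $2^{-\mathrm{poly}(m)}$.

Define
$$p_\lambda(x)=\frac{\sigma(x_2+\lambda x)-\sigma(x_2)}{\lambda\sigma'(x_2)},\qquad q_\lambda(x)=x+\lambda x^2,$$
with $p_0(x)=x$. The map $p_\lambda$ is one layer, and it equals $x+O(|\lambda|x^2)$ when $|\lambda x|\le1$. So adding a multiple of $z_j$ to the register is efficient. Squaring is efficient because
$$\frac{2\big(\sigma(x_1+\tau h)-\sigma(x_1)\big)}{\tau^2\sigma''(x_1)}=h^2+O(|\tau h^3|)\qquad(|\tau h|\le1).$$
It follows that $p_\lambda$ and $q_\lambda$ are efficient uniformly in $|\lambda|\le1$. If $|\lambda|<2^{-4m}$, we use $2^{-4m}$ in its place to keep the weights small.

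**Lemma 4.** *Let $m$ be large and $\nu=m^{-15}$. A block of size $\mathrm{poly}(m)$ approximates $x/\sqrt{1-\nu x^2}$ within $2^{-m}$ on $|x|\le1/4$.*

*Proof (of Lemma 4).* We work in the complex coordinate $w=1/x$. There, an analytic germ $x+ax^2+bx^3+\cdots$ becomes
$$w+c_0+\frac{c_1}{w}+O(w^{-2}),\qquad(c_0,c_1)=(-a,\;a^2-b).$$
The pairs $(c_0,c_1)$ add under composition. Rescaling $\varphi(x)$ to $\varphi(\lambda x)/\lambda$ changes the pair to $(\lambda c_0,\lambda^2c_1)$. The germ $q_1$ has pair $(-1,1)$. By A2, the germ $p_1$ has
$$c_1=\frac{3\sigma''^2-2\sigma'\sigma'''}{12\sigma'^2}(x_2)<0 .$$

For suitable constants $\lambda,\lambda'$, the germs $k^+=q_\lambda\circ q_{-\lambda}$ and $k^-=p_{\lambda'}\circ p_{-\lambda'}$ therefore have pairs $(0,1)$ and $(0,-1)$. The germ $t=q_{-1}\circ k^-$ has pair $(1,0)$.

Let $t_s$ be $t$ rescaled by $s$. Let $k_\theta$ be $k^{\operatorname{sign}\theta}$ rescaled by $\sqrt{|\theta|}$, with $k_0$ the identity. For a constant $C$,
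$$\begin{aligned}
t_s(w)&=w+s+O(|s|^3/|w|^2)&&\text{for }|w|\ge C|s|,\\
k_\theta(w)&=w+\theta/w+O(|\theta|^{3/2}/|w|^2)&&\text{for }|w|\ge C\sqrt{|\theta|}.
\end{aligned}\tag{3}$$
Both maps are analytic in these regions, and $k_\theta$ is continuous in $\theta$.

Choose $\mu_1<\dots<\mu_m$ in $[-1,1]$ to maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials $P_1,\dots,P_m$ then satisfy $|P_i|\le1$ on $[-1,1]$. Markov's inequality gives $|P_i^{(k)}|\le m^{2k}$ there. By Taylor expansion, $|P_i|\le e$ on the boundary of
$$U=\{w\in\mathbb C:\operatorname{dist}(w,[-1,1])\ge m^{-2}\}.$$

**Procedure:** Take $\theta\in\mathbb R^m$ with $|\theta_i|\le m^{-12}$. Keep track of an offset $a$, initially $0$, which changes to $a-s$ whenever $t_s$ is applied. Using steps with $|s|\le m^{-9}$, move the offset to $\mu_1,\dots,\mu_m$ in order and then back to $0$. On reaching $\mu_i$, apply $k_{\theta_i}$. This takes $O(m^9)$ steps, with $\sum|s|\le4$. Call the composition $W_\theta$.

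**Verification:** Start from $w\in U$, and write the current value as $v-a$. Thus $v=w$ at the start and $v=W_\theta(w)$ at the end.

While $|v-w|\le m^{-2}/2$, we have $|v-a|\ge m^{-2}/2$, so (3) applies. The maps $t_s$ then move $v$ by $O(m^{-18}m^4)$ in total. The maps $k_{\theta_i}$ move it by $O(m\cdot m^{-12}m^2)$ in total. By induction, $|v-w|=O(m^{-9})$ throughout.

The step $k_{\theta_i}$ adds $\theta_i/(v-\mu_i)$ to $v$, plus a remainder. These remainders total $O(m\cdot m^{-18}m^4)=O(m^{-13})$. Replacing $v$ by $w$ in the main terms costs $O(m\cdot m^{-12}m^{-9}m^4)=O(m^{-16})$.

In the coordinate $w$, the target is $V(w)=w\sqrt{1-\nu/w^2}$, which equals $w+O(m^{-13})$ on $U$. Hence, uniformly in $\theta$ and $w\in U$,
$$D_\theta(w):=W_\theta(w)-V(w)=\sum_{i=1}^m\frac{\theta_i}{w-\mu_i}+O(m^{-13}). \tag{4}$$
The function $D_\theta$ is analytic on $U$, vanishes at infinity, and has real Laurent coefficients.

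Integrate counterclockwise along $\partial U$, which has length at most $5$. By (4),
$$F_i(\theta):=\frac1{2\pi\mathrm i}\oint_{\partial U}D_\theta(w)P_i(w)\,dw=\theta_i+O(m^{-13}).$$
Each $F_i$ is real and continuous. For large $m$, the map $\theta\mapsto\theta-F(\theta)$ therefore sends the cube $|\theta_i|\le m^{-12}$ into itself. Brouwer's fixed point theorem gives a $\theta$ with $F(\theta)=0$.

The $P_i$ span the polynomials of degree less than $m$. So for this $\theta$, the coefficients of $w^{-1},\dots,w^{-m}$ in $D_\theta$ vanish. By (4), $|D_\theta|\le1$ on $|w|=2$. The maximum principle gives
$$|D_\theta(w)|\le(2/|w|)^{m+1}\le2^{-m-1}\qquad(|w|\ge4).$$
Since $|W_\theta|,|V|\ge1$ there, the same bound holds for $1/W_\theta-1/V$, which is the error in the coordinate $x$.

Finally, $W_\theta$ consists of $O(m^9)$ maps $p_\lambda,q_\lambda$ with $\lambda=O(m^{-6})$. Each is analytic and $2$-Lipschitz on $|x|\le1$. Starting from $|x|\le1/4$, all intermediate values have $|w|\ge2$, that is, $|x|\le1/2$. Lemma 3 replaces these maps by blocks, with further error at most $2^{-m-1}$. ∎

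**Lemma 5.** *The functions $h^{-1/2}$ and $\sqrt h$ are efficient.*

*Proof (of Lemma 5).* We approximate $h^{-1/2}$ within $2^{-k}$ on $[2^{-k},2^k]$, for large $k$. Put $m=100k$ and $c=m^{-15}/64$. After rescaling by $8$, Lemma 4 approximates
$$\Psi(x)=\frac{x\sqrt{1-c}}{\sqrt{1-cx^2}}$$
within $8\cdot2^{-m}$ on $[-2,2]$, where $\Psi$ is $(1+7c)$-Lipschitz. The map $\Psi$ preserves $(0,1]$, and
$$\Psi(x)^{-2}-1=\frac{x^{-2}-1}{1-c}.$$
Its $n$-th iterate is therefore
$$\Psi^n(x)=\frac{x}{\sqrt{x^2+A(1-x^2)}},\qquad A=(1-c)^{-n}.$$

Let $\delta=2^{-4k}$, and take the least $n$ with $A\ge\delta^{-2}$. Then $n=\mathrm{poly}(k)$. For $h\in[2^{-k},2^k]$, both $\delta h$ and $1/(A\delta h)$ are at most $2^{-3k}$. Hence
$$\sqrt{2A\delta}\;\Psi^n(1-\delta h)=h^{-1/2}\big(1+O(2^{-3k})\big).$$
Since $(1+7c)^n\le A^7=O(2^{56k})$, Lemma 3 bounds the further error from using blocks by $O(n2^{58k-m})$. So $h^{-1/2}$ is efficient. Applying it twice and squaring gives $\sqrt h$. ∎

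**Lemma 6.** *The functions $|h|$ and $\Lambda(h)=\max(h,2h)$ are efficient.*

*Proof (of Lemma 6).* The function $\sqrt{h^2+4^{-m}}$ is within $2^{-m}$ of $|h|$. For $\Lambda$, we first build a rounded corner and then sharpen it.

With $k=4m$ squarings or square roots we obtain
$$\begin{aligned}
(1+2^{-k}h)^{2^k}&=e^h+O(2^{-m})&&\text{for }|h|\le m,\\
2^k(h^{2^{-k}}-1)&=\log h+O(2^{-m})&&\text{for }2^{-m}\le h\le2^m .
\end{aligned}$$
Fix a large $n$, write $Y=e^{2nh}$, and consider the inverse pair
$$\ell(h)=\frac{\log(Y+Y^2)}{2n},\qquad\ell^{-1}(h)=\frac{\log\big(\sqrt{Y+1/4}-1/2\big)}{2n}.$$
For $|h|=O(n)$, both can be approximated within $2^{-m}$ at size $\mathrm{poly}(n,m)$. The slope of $\ell$ lies in $(1,2)$, and $|\ell-\Lambda|\le1$. For $|h|\ge1$, we have $|\ell(h)-\Lambda(h)|\le\eta:=e^{-2n}$.

**Procedure:** Define
$$\psi(h)=\ell^{-1}\big(\ell(h+3)-12\big)+6,\qquad\chi(h)=\ell^{-1}\big(\ell(h)-6\big)+6,$$
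and compute $\psi^{-n}\circ\chi\circ\psi^n$ on $[-1,1]$.

**Verification:** The map $\psi$ is increasing, and both $\psi$ and $\psi^{-1}$ are $2$-Lipschitz. Both $\psi$ and $\chi$ move points by a bounded amount, so all intermediate values are $O(n)$. Up to errors $O(\eta)$,
$$\psi(h)=2h\ \ (|h|\le2),\qquad\chi(h)=\psi(h)\ \ (h\ge1),\qquad\chi(h)=\ell(h)\ \ (h\le1).$$
In particular, $\psi^n(0)=O(2^n\eta)=O(2^{-n})$. Put $u=\psi^n(h)$.

- If $u\ge1$, then $h>0$ and $\chi(u)=\psi(u)+O(\eta)$. The output is $\psi(h)+O(2^n\eta)=2h+O(2^{-n})$.
- If $u\le-1$, then $h<0$ and $\chi(u)=u+O(\eta)$. The output is $h+O(2^{-n})$.
- If $|u|<1$, then $|\chi(u)|\le3$. On $[-3,3]$, the map $\psi^{-1}$ halves its argument up to $O(\eta)$. So both $h$ and the output are $O(2^{-n})$.

Thus $\Lambda$ is approximated within $O(2^{-n})$ on $[-1,1]$ at size $\mathrm{poly}(n)$. Positive homogeneity extends this to exponentially long intervals. ∎

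Call a sequence of instructions
$$h\mapsto ah+bz_j+c,\qquad h\mapsto|h|,\qquad h\mapsto\Lambda(h)$$
a **program**. By Lemmas 3 and 6, a program with $s$ instructions and coefficients of magnitude at most $2^s$, started at $0$, is approximated uniformly within $2^{-m}$ by a chain of size $\mathrm{poly}(s,m)$. It remains to write a program.

**Lemma 7.** *Let $0<\gamma\le1\le R$ and $|\tau|,|d|\le R$. A program with $O(1+\log(R/\gamma))$ instructions and coefficients $O(R/\gamma)$ performs "if $h>\tau$, add $d$" exactly, whenever $\gamma\le|h-\tau|\le R$.*

*Proof (of Lemma 7).* Translate so that $\tau=0$. The $k$-th iterate of $\Lambda$ is $\Lambda^k(h)=\max(h,2^kh)$, and its inverse is $\Lambda^{-k}(h)=-2^{-k}\Lambda^k(-h)$.

Take the least $k$ with $M=(2^k-1)\gamma\ge3R$. The map
$$J(h)=\Lambda^{-k}\big(\Lambda^k(h)-2^k\gamma\big)+2^k\gamma$$
equals $h$ for $h\le0$ and $h+M$ for $h\ge\gamma$. Let $b=(M-d)/2$, so that $R\le b\le M$. Then $\big||J(h)|-b\big|-b$ equals $h$ on $[-R,0]$ and $h+d$ on $[\gamma,R]$. ∎

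*Proof (of Theorem 2).* Discard unused components, so that $K\le S$. In this proof, "polynomial" refers to $S$ and $\log(1/\epsilon)$.

The network $G$ is bounded by some $R_0=2^{\mathrm{poly}(S)}$ and is $2^{\mathrm{poly}(S)}$-Lipschitz in its inputs and weights. Evaluating it in fixed-point arithmetic gives a polynomial $B$ and a NAND circuit of polynomial size with the following property. From the binary digits of any integers $N_j\in[0,2^B]$ with $|N_j-2^Bz_j|\le1$, it computes the digits of a number within $\epsilon/4$ of $G(z)$. In two's complement, that number is a linear combination of gate values.

**Step 1: Reading the components.** Take the largest power of two $\gamma$ with $4K\gamma(2R_0+1)^2\le\epsilon^2/2$. For $\xi\in[0,1)$, put $u_j=2^Bz_j+\xi$ and $N_j=\lfloor u_j\rfloor$. Call $z$ *good* if every $u_j$ is at distance at least $2\gamma$ from the integers. Averaging over $\xi$, we can fix a value for which $z$ is good with probability at least $1-4K\gamma$. Assume in Steps 1–3 that $z$ is good.

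Put $E=B+1+\log_2(1/\gamma)$ and $H_j=\sum_{i\le j}2^{(i-1)E}N_i$. Suppose the register holds $H_{j-1}$, and let $\eta=2^{-(j-1)E}$. Then $0\le\eta H_{j-1}\le\gamma$.

Replace the register by $u_j-\eta H_{j-1}$. This number has integer part $N_j$ and is at distance at least $\gamma$ from the integers. For $i=B,\dots,0$, perform "if $h>2^i$, add $-2^i$". This subtracts $N_j$. Now subtract $u_j$ and multiply by $-1/\eta$. The register holds exactly $H_j$.

After $K$ rounds it holds an integer whose binary digits include all inputs of the circuit.

**Step 2: Linear functions of the digits.** Suppose the register holds $\sum_{i<n}2^ib_i$ with $b_i\in\{0,1\}$. Let $a_i$ be reals with $\sum|a_i|\le A$, where $A\ge1$. Multiply the register by $4A$. For $i=n-1,\dots,0$, perform
$$\text{“if }h>4A2^i-2A,\text{ add }a_i-4A2^i\text{”}.$$
Before step $i$, the register is within $A$ of $4A\sum_{k\le i}2^kb_k$. So the test succeeds exactly when $b_i=1$, with margin at least $A$. The final value is $\sum_ia_ib_i$.

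**Step 3: Evaluating the circuit.** Suppose the register holds an $n$-digit integer $H$, and the next gate reads its digits $b$ and $b'$. By Step 2, we can replace $H$ with
$$H+2^n(3-b-b').$$
The old digits are unchanged, and the higher of the two new digits is $\mathrm{NAND}(b,b')$. Repeat this for every gate. One more use of Step 2 produces the number computed by the circuit.

**Step 4: Clipping.** By Lemma 7, the program so far has polynomial length and coefficients $2^{\mathrm{poly}}$. Its output is therefore $2^{\mathrm{poly}}$ for every $z$. On this range, $2^{-k}\Lambda^k$ approximates ReLU to any accuracy $2^{-\mathrm{poly}}$ with polynomial $k$. Two such maps, with affine maps between them, clip the output to $[-R_0,R_0]$ up to error $\epsilon/8$.

Replace the whole program by a chain $g$ with uniform error $\epsilon/8$. Then $|g-G|\le\epsilon/2$ for good $z$, and $|g-G|\le2R_0+1$ everywhere. Hence $\|g-G\|^2\le\epsilon^2/4+\epsilon^2/2<\epsilon^2$. ∎

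The proof uses only that $G$ is bounded and can be evaluated by a small circuit. It therefore also applies to combination rules that are not neural networks.

**Corollary 3.** *Let $\sigma$ be GELU or SiLU.*

*(a) On a training set of $N$ points, a chain of size $\mathrm{poly}(S,\log(N/\epsilon))$ is within $\epsilon$ of $G$ at every point.*

*(b) On binary components, the Boolean functions computed within $1/3$ by chains of size $\mathrm{poly}(K)$ are exactly those with polynomial-size circuits.*

*Proof.* For (a), apply Theorem 2 to the empirical distribution with accuracy $\epsilon/\sqrt N$. For (b), a NAND gate is $1-\mathrm{ReLU}(b+b'-1)$, so (a) applies with $N=2^K$. Conversely, a chain of polynomial size is evaluated by a polynomial-size circuit in fixed-point arithmetic. ∎

### 3.3 Chain with the ReLU Activation

GELU and SiLU are usually regarded as smooth versions of ReLU. In a chain, their power is very different.

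**Theorem 3.** *For all large $K$, there is a distribution with bounded components and $\operatorname{Var}y=1$ that has the following properties.*

*(a) A ReLU network with one hidden layer of $2K$ neurons has loss below $1/8$. Under A1, chains with $3K$ layers have loss arbitrarily close to $0$.*

*(b) Every ReLU chain $g$ with $T$ layers satisfies*
$$\mathcal E(g)\ge1-C\left(\frac{\log^2(T+2)}{K}\right)^{1/3}$$
*for an absolute constant $C$. This holds for arbitrary weights, even if each layer reads an affine function of all the components.*

*Proof (of Theorem 3).* Let the $z_j$ be independent standard Gaussians conditioned on $|z_j|\le K$. Rescaling them to $[0,1]$ would only change the weights. Let $y$ be $|z|^2=\sum_jz_j^2$, normalized to mean $0$ and variance $1$.

(a) The squared correlation of $y$ with $\sum_j|z_j|$ tends to $1/(\pi-2)>7/8$. The second claim follows from $\kappa(z_j^2)\le3$.

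(b) Let $g_t$ be the register after $t$ layers. We claim that, for every affine $\ell(z)$, space splits into at most $t+2$ convex cells on which the truth value of $g_t>\ell$ is constant. We claim the same for $g_t<\ell$.

For $t=0$, two half-spaces suffice. In general, $g_t$ is the maximum or minimum of a constant and $ag_{t-1}+\ell'(z)$, with $\ell'$ affine. The inequality is thus a conjunction or disjunction of two conditions. The first is linear. The second is of the same kind for $g_{t-1}$, or is linear if $a=0$. One side of the first condition forms a single cell, and induction partitions the other side. This proves the claim.

Let $\mathcal C$ be a cell, intersected with the cube, of probability $p>0$. Its standard Gaussian measure is at least $p/2$. A standard Gaussian conditioned on a convex set has covariance at most the identity [8]. Its mean $v$ satisfies
$$e^{|v|^2}\le\mathbb E\big[e^{\langle v,z\rangle}\mid\mathcal C\big]\le\frac2p\,e^{|v|^2/2}.$$
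Hence $\mathbb E[|z|^2\mid\mathcal C]\le K+2\log(2/p)$.

For large $K$, we have $\mathbb E|z|^2\ge K-1$ and $\operatorname{Var}|z|^2\ge K$. So
$$\mathbb E[y\mathbf 1_{\mathcal C}]\le\frac{p\,(1+2\log(2/p))}{\sqrt K}.$$
A partition into $T+2$ cells has entropy at most $\log(T+2)$. Summing over cells gives, for every $\tau$,
$$\mathbb E[y\mathbf 1_{g>\tau}]\le\rho:=O\big(\log(T+2)/\sqrt K\big).$$

Constant $g$ has loss at least $1$. Otherwise, let $\bar g$ be $g$ normalized to mean $0$ and variance $1$. Since $\mathbb Ey=0$ and $\mathbb Ey^4=O(1)$, the inequalities of Hölder and Chebyshev give $|\mathbb E[y\mathbf 1_{\bar g>\tau}]|=O(|\tau|^{-3/2})$. For any $L>0$,
$$\mathbb E[y\bar g]=\int_{\mathbb R}\mathbb E[y\mathbf 1_{\bar g>\tau}]\,d\tau\le2L\rho+O(L^{-1/2}).$$
With $L=\rho^{-2/3}$, the correlation of $y$ and $g$ is at most $O(\rho^{1/3})$. Thus $\mathcal E(g)\ge1-O(\rho^{2/3})$. ∎

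## 4 Related Work

We review earlier results on combining predictors and on narrow networks, and then the sources of our techniques.

**Networks of Predictors.** Yang and Chen [1], [2] compare a composite network with its best component. Kearns, Roth and Ryu [9] and Bateni et al. [10] compare graphs of separately trained linear predictors with the best linear combination. Our benchmark is an arbitrary nonlinear network, and the weights of the chain are chosen jointly.

**Narrow Networks.** Hanin and Sellke [11] prove universality of max-min strings, which are essentially ReLU chains that read all inputs. Their length bound is exponential in the dimension, and Theorem 3 shows that no polynomial simulation is possible in that model. Kidger and Lyons [12] prove universality of narrow networks for general activations. Ismailov [13] proves it for input-connected networks of unrestricted width.

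The simulation of Vardi, Yehudai and Shamir [3] has much smaller overhead than ours, at width $\max\{K+2,10\}$. They conjecture that ReLU networks of width below $K+2$ must pay a factor polynomial in the Lipschitz constant. A chain embeds in an ordinary network of width $K+1$, with $K$ nearly linear neurons carrying the inputs. So Theorem 2 shows that GELU and SiLU pay no such factor. It does not address the conjecture for ReLU.

**Models with One Neuron.** The one-neuron residual blocks of Lin and Jegelka [14] update a vector state. The autoregressive neuron of Magen, Joshi and Vardi [15] simulates circuits by reading a long record of its earlier outputs. A chain keeps only its last output. Bournez et al. [16] program ReLU networks of widths three and four, and note that at width one such networks are monotone. We know of no earlier polynomial simulation of general networks with a scalar state and a standard activation.

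**Techniques.** Theorem 1(b) is an analogue of the theorems of Barrington [17] and of Ben-Or and Cleve [18]. The pattern of adding, squaring and subtracting in Lemma 1 is due, in matrix form, to Bringmann, Ikenmeyer and Zuiddam [4]. Multiplication with a number of neurons independent of the accuracy appears in [19]. Storing bits in one real number is classical [20] and is central to [3].

Lemma 4 plays the role that the inverse-free Solovay–Kitaev theorem [21] plays for quantum gates, but its proof is different. It perturbs a closed loop, in the spirit of Coron's return method [22], using the vector fields $1/(w-\mu)$ of the chordal Loewner equation. Correlation with $|z|^2$ was used by De, Nadimpalli and Servedio [23] to prove lower bounds for intersections of half-spaces.

## 5 Conclusion

We have shown that, with GELU or SiLU, the choice of topology changes the size of a composite network only polynomially. The simple step of joining the current output with one component already matches every other way of connecting the components. With any smooth nonlinear activation, the same step approaches the best possible loss, at a rate bounded in terms of the smoothness of the ideal combination. With ReLU, the chain can be superpolynomially worse than one hidden layer.

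Three questions remain. The logistic function does not satisfy A2, and we do not know whether logistic chains simulate arbitrary graphs with polynomial overhead. The polynomial in Theorem 2 has high degree, and its best exponent is unknown. Finally, our weights are delicately tuned, and it is open how much of this power a training algorithm can reach.
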